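\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\last}{\operatorname{last}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\CC}{\mathsf{CC}}

\title{Approximating Gale--Shapley for Every Individual\\ in Polylogarithmic Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devic, Kempe, Sharan and Korolova call a random matching $\phi$-fair if, for every $k$, each individual keeps a $\phi$ fraction of her chance of obtaining a top-$k$ choice under Gale--Shapley. Their algorithms run Gale--Shapley on complete rankings, and they ask how much of the rankings is needed. We show that for every fixed $\phi<1$, fairness needs neither complete rankings nor a long sequential computation.

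For $n$ individuals and $n$ resources with arbitrary strict rankings and merits, we compute a lottery that gives \emph{every} individual her Gale--Shapley resource or a better one with probability at least $1-\eps$. The algorithm is deterministic, does polynomial work, and takes parallel time $\poly(\log n,1/\eps)$. Applied to one sample of the merits, it is $(1-\eps)$-fair for any merit distribution without ties. A second implementation, for a principal who knows the merits and receives truthful answers, uses $\tilde O(1/\eps)$ rounds of questions and elicits $\tilde O(n/\eps)$ ranking entries in expectation.

The approximation can be made two-sided. In school choice, with every capacity multiplied by $1+\eps$ and rounded up, we assign every student a school that she ranks between her Gale--Shapley schools under the original and the enlarged capacities, again in parallel time $\poly(\log n,1/\eps)$. In contrast, $1$-fairness is hard for the comparator circuit class $\CC$, and if merits are private, every fixed $\phi>0$ requires $\Omega(n^2)$ bits of communication.
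\end{abstract}

\section{Introduction}
\label{sec:intro}

The individual-optimal stable matching of \citet{GS62} is the standard by which assignments of students to schools and of doctors to hospitals are judged. \citet{DKSK23} turn this standard into a definition of fairness for uncertain merits. An individual is entitled to the lottery that she would receive if the merits were revealed and Gale--Shapley were run. A random matching is \emph{$\phi$-fair} if it honors a $\phi$ fraction of every entitlement.

All of their algorithms collect complete rankings and run Gale--Shapley on sampled merits. They note that complete rankings may be difficult to obtain, and leave open how much information about the rankings is required to reach their outcomes. For stable matching itself, the known results are discouraging. With private preferences on both sides, finding a stable matching takes $\Omega(n^2)$ bits of communication \citep{Segal07,GNOR19}. The computation also appears to be inherently sequential. One rejection can set off a long chain of others, and such chains can simulate arbitrary comparator circuits \citep{MS92,CFL14}.

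The usual response is to settle for a matching with few blocking pairs, which can be found quickly \citep{FKPS10,OR15,CC26}. A guarantee of this kind says nothing about any particular person. Suppose that each of $x_0,\dots,x_{n-1}$ has her own first choice $y_0,\dots,y_{n-1}$, that $y_0$ is the second choice of everyone except $x_0$, and that $x_0$ has the lowest merit everywhere. Gale--Shapley gives everyone her first choice. Now pick $i\ge1$ uniformly at random and exchange the resources of $x_0$ and $x_i$. The result has a single blocking pair, no pair blocks with probability above $1/(n-1)$, and all but two individuals keep their stable partners. Yet $x_0$ never receives what she is entitled to, so this lottery is not $\phi$-fair for any $\phi>0$. Small errors made all over the market have collected on one person.

Fairness forbids this, and so it might seem as hard as computing the stable matching. We show that a slack of $\eps$ changes the picture completely.

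\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:main}) holds for arbitrary strict rankings and merits. It gives a lottery in which every individual does at least as well as under Gale--Shapley with probability $1-\eps$, and it has two implementations. The first takes parallel time $\poly(\log n,1/\eps)$ and polynomial work, so for fixed $\eps$ the lottery is computable in $\NC$. The second is a protocol for a principal who knows the merits but not the rankings. It takes $O(\eps^{-1}\log^3(n/\eps))$ rounds, and the average individual, answering truthfully, reports $O(\eps^{-1}\log^4(n/\eps))$ entries of her ranking in expectation. With one sample from the merit distribution, both implementations are $(1-\eps)$-fair. For every fixed $\phi<1$, a polylogarithmic number of entries per individual therefore suffices on average.

Next, we approximate the Gale--Shapley outcome from both sides (Theorem~\ref{thm:sandwich}). The statement is simplest for school choice (Corollary~\ref{cor:schools}). If capacities $b_y$ may be raised to $\lceil(1+\eps)b_y\rceil$, every student can be placed between her Gale--Shapley schools for the two capacity vectors. The parallel time, or the number of rounds, is $\poly(\log n,1/\eps)$. In particular, each student whose school is unaffected by the extra seats gets \emph{exactly} her Gale--Shapley school, however long the rejection chains that lead there. To our knowledge, these are the first polylogarithmic-time algorithms that approximate the Gale--Shapley outcome of every participant under unrestricted preferences.

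Finally, we show that two of the restrictions are needed (Section~\ref{sec:limits}). Achieving $\phi=1$, or even $\phi=1-n^{-\alpha}$, is as hard in parallel as evaluating comparator circuits. If merits are private, every fixed $\phi>0$ takes quadratic communication.

The algorithm is short. It approximately solves the linear inequalities for fractional stability, strengthened by a factor slightly above $1$. Each individual then discards a thin slice from the bottom of her allocation, cuts her list below the worst option that remains, and the process repeats. A counting argument shows that each repetition halves a potential measuring how much mass lies below the individuals' stable partners. After logarithmically many repetitions this mass is exactly zero.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Setting and Fairness}

We use the model of \citet{DKSK23}. A principal matches a set $\X$ of $n$ individuals to a set $\Y$ of $n$ resources. Individual $x$ has a strict ranking $\succ_x$ of $\Y$, in which $y$ has position $r_x(y)$. The merit matrix $V=(v_{x,y})$ is drawn from a distribution $\Gamma$ that the principal can sample. Entries may be correlated arbitrarily, but almost surely no two individuals have the same merit for a resource. Given $V$, we write $z\succ_y x$ if $v_{z,y}>v_{x,y}$, and $M^*_V$ for the individual-optimal stable matching.

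\begin{definition}[\citealp{DKSK23}]
Let $\ell_{x,k}=\Pr_{V\sim\Gamma}[r_x(M^*_V(x))\le k]$. A random perfect matching $M$ is \emph{$\phi$-fair} if $\Pr[r_x(M(x))\le k]\ge\phi\,\ell_{x,k}$ for all $x$ and $k$.
\end{definition}

\subsection{Markets and Allocations}

The proofs need incomplete lists. A \emph{market} is a bipartite graph $(\X,\Y,E)$ with at most $n$ vertices on each side, where $n\ge2$, in which every vertex strictly ranks its neighbors. The \emph{options} of $x$ are her neighbors, followed by an outside option $\bot$ of unlimited capacity. An unmatched individual receives $\bot$. A matching is \emph{stable} if there is no edge $(x,y)$ such that $x$ prefers $y$ to what she receives, and $y$ is unmatched or prefers $x$ to its partner. We write $M^*$ for the individual-optimal stable matching.

An \emph{allocation of mass $m\in(0,1]$} places amounts $P_{xy}\ge0$ on the options $y$ of each individual $x$. Her amounts sum to $m$, and each resource receives at most $1$ in total. Let $\last_P(x)$ be the worst option on which $x$ has a positive amount. For an edge $e=(x,y)$, define
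\[
W_e(P)=\sum_{y'\prec_x y}P_{xy'},\qquad
H_e(P)=\sum_{z\succ_y x}P_{zy},\qquad
L_e(P)=\sum_{z\preceq_y x}P_{zy}.
\]
Thus $W_e$ is the mass of $x$ on options \emph{worse} than $y$, including $\bot$. The load of $y$ is $H_e+L_e\le1$. The part $H_e$ belongs to individuals of \emph{higher} merit than $x$, and the part $L_e$ belongs to $x$ and individuals of \emph{lower} merit.

We also use the classical fractional version of stability. Give each individual a positive size and each resource a positive capacity. A \emph{stable allocation} $N$ divides the size of each individual among her options, respects the capacities, and satisfies the following condition: if $(x,y)\in E$ and $y\succ_x\last_N(x)$, then $y$ is filled to capacity by individuals $z\succeq_y x$.

\subsection{Models of Computation}

\emph{Parallel time} and \emph{work} refer to a PRAM that is given the rankings and merits.

In an \emph{elicitation protocol}, the principal knows the merits, and each individual knows her own edges and ranking. In each round the principal sends questions, and all individuals answer simultaneously and truthfully. A \emph{report} names one resource together with its position in the sender's ranking, and so has $O(\log n)$ bits. We count rounds and reports. If the merits are public, the questions in each round of our protocols can be broadcast in $O(n\log n)$ bits. Our bounds then also apply, up to logarithmic factors, to the total communication.

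Throughout, $\eps\in(0,1/2]$. By decreasing $\eps$, we may assume that $1/\eps$ is an integer. The notation $\tilde O$ hides powers of $\log(n/\eps)$.

\subsection{Tools}

\begin{fact}[\citealp{BB02,DM10}]
\label{fact:alloc}
A stable allocation always exists and can be found in polynomial time. If all sizes and capacities are multiples of $1/D$, its amounts can be taken to be multiples of $1/D$.
\end{fact}

\begin{fact}[{\citealp[Corollary~4]{Young01}}]
\label{fact:young}
Let $Az\le a$, $Cz\ge c$, $z\ge0$ be a feasible system of size $s$ with nonnegative coefficients, and let $\sigma\in(0,1)$. A vector $z\ge0$ with $Az\le(1+\sigma)a$ and $Cz\ge c$ can be found deterministically in parallel time $\poly(\log s,1/\sigma)$ and work $\poly(s,1/\sigma)$.
\end{fact}

The next lemma is the standard bit-by-bit rounding of flows \citep[see][]{Cohen95}.

\begin{lemma}
\label{lem:round}
Let $A$ be a matrix with $O(n)$ rows and columns whose entries are multiples of $2^{-d}$ in $[0,1]$. From $d$ fair coins one can compute, in parallel time $\poly(d,\log n)$ and work $\poly(d,n)$, a $0/1$ matrix with expectation $A$. Its support lies in that of $A$, and each of its row and column sums is the floor or the ceiling of the corresponding sum of $A$.
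\end{lemma}
\begin{proof}
For $j=d,\dots,1$, regard the entries that are odd multiples of $2^{-j}$ as the edges of a bipartite graph. At each vertex, pair up the incident edges, leaving at most one unpaired. The pairs link the edges into trails, and closed trails have even length. Color each trail alternately, using list ranking. One coin chooses a color. Add $2^{-j}$ to the entries of that color and subtract $2^{-j}$ from those of the other.

Expectations are preserved, zero entries stay zero, and all entries become multiples of $2^{-j+1}$ in $[0,1]$. The sum at a vertex changes only if the vertex has an unpaired edge. That sum is an odd multiple of $2^{-j}$ and moves by $2^{-j}$, so it stays between the same two consecutive integers.
\end{proof}

\section{Discussion and Related Work}
\label{sec:discussion}

\subsection{What Is Relaxed}

Our lotteries need not be supported on stable matchings. Fairness in the sense of \citet{DKSK23} only bounds each individual's outcome from below. It allows her to do better than under Gale--Shapley, and to do worse with probability $\eps$. We use both freedoms. In return, the failure probability is at most $\eps$ for each individual separately, on every instance.

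We study the cost of meeting the fairness constraints. We do not maximize a utility for the principal subject to them, and we make no claim about incentives.

\subsection{Related Work}

\paragraph{Fairness under uncertainty.}
\citet{SKJ21} introduced $\phi$-fairness for rankings, and \citet{DKSK23} extended it to matchings. Both papers observe that running the deterministic rule on one sample of the merits (Thompson sampling) is $1$-fair. We keep their sampling step and replace the deterministic rule.

\paragraph{Parallel and distributed algorithms.}
Stable marriage and the lexicographically first maximal matching problem are complete for the class $\CC$ of problems reducible to comparator circuit evaluation \citep{MS92,CFL14}. \citet{CFL14} give oracle evidence that $\CC\not\subseteq\NC$. Using linear programming, \citet{FMP00} find a stable matching in parallel time roughly the square root of the total length of the lists. Much faster algorithms are known when a small fraction of the pairs may block. They take a constant number of rounds for bounded lists \citep{FKPS10}, polylogarithmically many in general \citep{OR15}, and a constant number with shared randomness \citep{CC26}. The example in Section~\ref{sec:intro} shows that such guarantees do not imply $\phi$-fairness for any $\phi>0$.

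\paragraph{Communication.}
The quadratic lower bounds of \citet{Segal07} and \citet{GNOR19} concern private preferences on both sides. The latter also covers matchings that share most of their pairs with a stable one, and Proposition~\ref{prop:private} follows its method of embedding set disjointness. \citet{ABKS20} obtain protocols with little communication under distributional assumptions on preferences. \citet{KMRW15} prove a one-sided dominance guarantee for schools at the price of some empty seats, with the different aim of approximate truthfulness.

\paragraph{Borrowed techniques.}
The linear inequalities for stability go back to \citet{VV89}; see also \citet{RRV93}. Giving an occupant top priority at her current resource, as in Lemma~\ref{lem:rematch}, is a familiar way to make deferred acceptance respect endowments \citep[e.g.,][]{GK12}. Doubling the sampling weight of a violated constraint is due to \citet{Clarkson95}. Our use of it is close to the streaming algorithm of \citet{Assadi24} for maximum matching. The new ingredient is the combination of multiplicative slack and repeated trimming, which turns approximate stability into a guarantee for every individual.

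\section{Technical Results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Consider $n$ individuals and $n$ resources, arbitrary strict rankings, and any merit distribution $\Gamma$ without ties. There is an algorithm that draws one sample $V\sim\Gamma$ and returns a random perfect matching $M$ such that
\[
\Pr\big[M(x)\succeq_x M^*_V(x)\,\big|\,V\big]\ \ge\ 1-\eps\qquad\text{for every }x\in\X .
\]
In particular, $M$ is $(1-\eps)$-fair. The algorithm can be implemented in either of the following ways.
\begin{enumerate}
\item[(a)] Given $V$ and the rankings, it deterministically lists $O(n/\eps)$ matchings, from which $M$ is chosen uniformly. This takes parallel time $\poly(\log n,1/\eps)$ and work $\poly(n/\eps)$.
\item[(b)] Given only $V$, it runs an elicitation protocol with $O(\eps^{-1}\log^3(n/\eps))$ rounds and an expected total of $O(n\eps^{-1}\log^4(n/\eps))$ reports. The principal's running time is $\poly(n/\eps)$.
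\end{enumerate}
\end{theorem}

Section~\ref{sec:trim} reduces the theorem to computing logarithmically many \emph{steps}. Section~\ref{sec:exist} shows that steps exist, and Sections~\ref{sec:parallel} and~\ref{sec:elicit} compute them in the two models. Section~\ref{sec:sandwich} proves the two-sided approximation, and Section~\ref{sec:limits} proves the lower bounds.

\subsection{Solving and Trimming}
\label{sec:trim}

Fix a market, and set
\[
\eta=\frac{\eps}{2},\qquad K=\Big\lceil 2\log_2\frac{4n}{\eta}\Big\rceil,\qquad \delta=\frac{\eta}{4K}.
\]
We identify a matching with its set of edges. The starting point is a counting inequality.

\begin{lemma}
\label{lem:count}
For every stable matching $S$ and every allocation $Q$,
\[
\sum_{e\in S}H_e(Q)\le\sum_{e\in S}W_e(Q).
\]
\end{lemma}
\begin{proof}
The left side is the sum of the amounts $Q_{zy}$ over edges $(z,y)$ such that $y$ is matched in $S$ and prefers $z$ to its partner. Each such amount appears once. By stability, $z$ is matched in $S$ to a resource $S(z)\succ_z y$. Hence $Q_{zy}$ also appears in $W_{(z,S(z))}(Q)$.
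\end{proof}

Suppose that an allocation satisfied
\begin{equation}
\label{eq:strong}
H_e(Q)\ \ge\ (1+\eta)\,W_e(Q)
\end{equation}
on every edge. Lemma~\ref{lem:count} would force $W_e(Q)=0$ for all $e\in S$, so nobody would have any mass below her stable partner. We can solve \eqref{eq:strong} quickly only up to a small error on each edge, and these errors may collect on one individual. We therefore iterate. The first definition below is the invariant that keeps \eqref{eq:strong} solvable as lists are shortened. The second says how accurately it must be solved.

\begin{definition}
An allocation $P$ is \emph{safe} if $(1+\eta)W_e(P)+L_e(P)\le1$ for all $e\in E$.
\end{definition}

\begin{definition}
Let $P$ have mass $m$. A \emph{step from $P$} is an allocation $Q$ whose mass lies in $[m-\delta,m]$ and which satisfies
\begin{align}
\last_Q(x)&\ \succeq_x\ \last_P(x) &&\text{for all }x\in\X, \label{eq:S1}\\
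H_e(Q)&\ \ge\ (1+\eta)\Big(W_e(Q)-\delta\big(W_e(P)+2\delta\big)\Big) &&\text{for all }e\in E. \label{eq:S2}
\end{align}
\end{definition}

The algorithm \textsc{Solve-and-Trim} starts from the allocation that places mass $1-\eta$ on $\bot$ for every individual. It then repeats the following phase $K$ times.
\begin{enumerate}
\item Compute a step $Q$ from the current allocation $P$.
\item Remove from $Q$ the worst $2\delta$ of each individual's mass. The result $P'$ is the new current allocation.
\end{enumerate}

\begin{proposition}
\label{prop:trim}
Whichever steps are used, the current allocation is always safe. The final allocation $P$ has mass at least $1-\eps$, and $\last_P(x)\succeq_x S(x)$ for every individual $x$ and every stable matching $S$.
\end{proposition}
\begin{proof}
Each phase loses at most $3\delta$ of mass, so the mass never falls below $1-\eta-3\delta K\ge1-\eps$. Trimming gives $P'\le Q$ entrywise, and
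\begin{equation}
\label{eq:trim}
W_e(P')=\max\{0,\ W_e(Q)-2\delta\}.
\end{equation}

\emph{Safety.} The initial allocation is safe because $(1+\eta)(1-\eta)\le1$. Consider $P'$ and an edge $e$. If $W_e(P')=0$, safety at $e$ is implied by the capacity constraint. Otherwise, since $\delta(W_e(P)+2\delta)\le2\delta$, conditions \eqref{eq:S2} and \eqref{eq:trim} give
\[
(1+\eta)W_e(P')=(1+\eta)\big(W_e(Q)-2\delta\big)\le H_e(Q)\le1-L_e(Q)\le1-L_e(P').
\]

\emph{Progress.} Fix a stable matching $S$, and define
\[
B(P)=\{e\in S: W_e(P)>0\},\qquad \Psi(P)=\sum_{e\in B(P)}\big(W_e(P)+2\delta\big).
\]
Consider one phase, and let $w=\sum_{e\in S}W_e(Q)$. By \eqref{eq:S1}, $W_e(Q)=0$ whenever $W_e(P)=0$. So only the edges of $B(P)$ contribute to $w$. Apply Lemma~\ref{lem:count}, and then sum \eqref{eq:S2} over $B(P)$ alone:
\[
w\ \ge\ \sum_{e\in B(P)}H_e(Q)\ \ge\ (1+\eta)\big(w-\delta\,\Psi(P)\big).
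\]
Rearranging yields $w\le\frac{(1+\eta)\delta}{\eta}\Psi(P)\le\Psi(P)/2$. By \eqref{eq:trim}, each $e\in B(P')$ has $W_e(P')+2\delta=W_e(Q)$. Therefore
\[
\Psi(P')\ \le\ w\ \le\ \Psi(P)/2 .
\]

Initially $\Psi\le2n$. Since $K\ge4$, we have $2^{K/2}\ge K$, and so $2^K\ge(4n/\eta)K=n/\delta$. The final allocation thus has $\Psi\le2\delta$. Every term of $\Psi$ exceeds $2\delta$, so $B(P)$ is empty. This proves the claim for individuals matched in $S$. For the others it is trivial.
\end{proof}

\subsection{Improving a Safe Allocation}
\label{sec:exist}

The next lemma improves a safe allocation using only a subset $F$ of the edges, and identifies the edges at which \eqref{eq:strong} may then fail. With $F=E$, it shows that steps exist. Call $O\subseteq\X$ an \emph{upper set for $y$} if it consists of the $j$ individuals of highest merit for $y$, for some $j\ge0$. For this purpose, extend the order of $y$ to all of $\X$, by merit where merits are given and in any fixed way otherwise.

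\begin{lemma}
\label{lem:rematch}
Let $P$ be safe, and let $F\subseteq E$ contain all edges on which $P$ is positive. From $P$, the merits, and the rankings restricted to $F$, one can compute in polynomial time an allocation $Q$ of the same mass that uses only $F$ and $\bot$, and an upper set $O_y$ for each resource $y$, with the following properties. Call an edge $(x,y)\in E$ \emph{violated} if $y\succ_x\last_Q(x)$ and $x\in O_y$. Then:
\begin{enumerate}
\item[(i)] $W_e(Q)\le W_e(P)$ for every $e\in E$, and $\last_Q(x)\succeq_x\last_P(x)$ for every $x$;
\item[(ii)] no edge of $F$ is violated;
\item[(iii)] every edge of $E$ that is not violated satisfies \eqref{eq:strong}.
\end{enumerate}
\end{lemma}
\begin{proof}
For every option $s$ with $P_{xs}>0$, create a \emph{piece} $(x,s)$ of size $P_{xs}$ with owner $x$. Its list consists of the resources $y\succeq_x s$ with $(x,y)\in F$, in the order of $x$. Each resource $y$ has capacity $1$. It ranks its \emph{resident} pieces, those of the form $(z,y)$, above all others. It ranks the remaining pieces by the merits of their owners. Ties are broken arbitrarily. Compute a stable allocation of the pieces by Fact~\ref{fact:alloc}, and add up the pieces of each owner to obtain $Q$.

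If $y$ is not full, let $O_y=\X$. Otherwise, let $O_y$ consist of those $x$ for which some non-resident piece with owner $z\prec_y x$ has a positive amount at $y$.

(i) A piece $(x,s)$ with $s\ne\bot$ has no amount on $\bot$. If it had, stability would imply that $s$ is filled by resident pieces. This is impossible, because their total size is at most $1$ and $(x,s)$ is not entirely at $s$. Hence $Q$ arises from $P$ by moving mass to weakly better options. This proves (i). It also shows that for every edge $e=(x,y)$,
\begin{equation}
\label{eq:weak}
Q_{xy}+W_e(Q)\le P_{xy}+W_e(P).
\end{equation}

(ii) Let $(x,y)\in F$ and $y\succ_x\last_Q(x)$. Some piece $(x,s)$ has a positive amount on $\last_Q(x)$. Since $s\preceq_x\last_Q(x)\prec_x y$, this piece lists $y$ and is not resident there. By stability, $y$ is full, and every non-resident piece at $y$ has an owner $z\succeq_y x$. So $x\notin O_y$.

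(iii) Let $e=(x,y)$ not be violated. If $y\preceq_x\last_Q(x)$, then $W_e(Q)=0$ and \eqref{eq:strong} holds. Otherwise $x\notin O_y$. Then $y$ is full, and each $z\prec_y x$ occupies $y$ only through her resident piece, so that $Q_{zy}\le P_{zy}$. Combining this with \eqref{eq:weak}, (i) and safety gives
\begin{align*}
L_e(Q)+(1+\eta)W_e(Q)
&=\sum_{z\prec_y x}Q_{zy}+\big(Q_{xy}+W_e(Q)\big)+\eta W_e(Q)\\
&\le L_e(P)+(1+\eta)W_e(P)\ \le\ 1\ =\ L_e(Q)+H_e(Q),
\end{align*}
which is \eqref{eq:strong}.
\end{proof}

\subsection{Computing a Step in Parallel}
\label{sec:parallel}

\begin{proposition}
\label{prop:parallel}
In any market, \textsc{Solve-and-Trim} can be run deterministically in parallel time $\poly(\log n,1/\eps)$ and work $\poly(n/\eps)$.
\end{proposition}
\begin{proof}
It suffices to compute a step from a safe allocation $P$ of mass $m$. Introduce a variable $Z_{xy}\ge0$ for each option $y\succeq_x\last_P(x)$, and set all other amounts to zero. For $e=(x,y)$, let $G_e(Z)=\sum_{y'\succeq_x y}Z_{xy'}$. Consider the system
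\begin{equation}
\label{eq:lp}
\begin{aligned}
\textstyle\sum_y Z_{xy}&=m &&\text{for all }x\in\X,\\
\textstyle\sum_x Z_{xy}&\le1 &&\text{for all }y\in\Y,\\
H_e(Z)+(1+\eta)\,G_e(Z)&\ge(1+\eta)\,m &&\text{for all }e\in E.
\end{aligned}
\end{equation}
For an allocation of mass $m$ we have $G_e=m-W_e$, so the last line is \eqref{eq:strong}. The system is feasible by Lemma~\ref{lem:rematch} with $F=E$. We use that lemma here only for existence.

All coefficients in \eqref{eq:lp} are nonnegative. Write each equation as two inequalities, and apply Fact~\ref{fact:young} with $\sigma=\delta^2$. The resulting $Z$ satisfies the last line of \eqref{eq:lp}. Its row sums lie in $[m,(1+\sigma)m]$, and its resource loads are at most $1+\sigma$.

Obtain $Q$ by scaling each row to sum to $m'=m/(1+\sigma)\ge m-\delta$. Each scaling factor lies between $(1+\sigma)^{-2}\ge1-2\sigma$ and $(1+\sigma)^{-1}$. Hence $Q$ is an allocation of mass $m'$, it satisfies \eqref{eq:S1}, and
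\[
H_e(Q)+(1+\eta)G_e(Q)\ \ge\ (1+\eta)\,m\,(1-2\sigma)\ \ge\ (1+\eta)(m'-2\sigma).
\]
Since $W_e(Q)=m'-G_e(Q)$, we get $H_e(Q)\ge(1+\eta)(W_e(Q)-2\delta^2)$. This implies \eqref{eq:S2}.

Building the system, scaling and trimming require only sorting and prefix sums. The system depends on $P$ only through $m$ and the options $\last_P(x)$, so the numerical output of one phase does not enter the next. There are $K=O(\log(n/\eps))$ phases.
\end{proof}

\subsection{Computing a Step from Few Reports}
\label{sec:elicit}

The principal maintains the set $F$ of edges reported so far, which is initially empty. Let $J=\lceil\log_2n\rceil$. A round with current allocation $P$ proceeds as follows.
\begin{enumerate}
\item The principal applies Lemma~\ref{lem:rematch} to $P$ and $F$. Each $x$ is told $\last_Q(x)$ and the resources $y$ with $x\in O_y$. From this she can determine which of her edges are violated.
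\item She reports each violated edge independently with probability $2^{j-J}$, where $j$ is the number of earlier rounds in which that edge was violated. Reported edges are added to $F$.
\end{enumerate}
A phase consists of $T=\lceil(J+1)/\delta\rceil$ rounds with the same $P$, and its step is the average of the $T$ allocations computed. The set $F$ and the counts $j$ carry over from one phase to the next. All allocations use only reported edges and $\bot$, so the lemma always applies.

\begin{proposition}
\label{prop:elicit}
In any market, this protocol is a valid execution of \textsc{Solve-and-Trim} for every outcome of its random choices. It takes $O(\eps^{-1}\log^3(n/\eps))$ rounds, and the expected number of reports in each round is at most $n+2n\ln(n+1)$.
\end{proposition}
\begin{proof}
\emph{Correctness.} An edge that is violated for the $(J+1)$-st time is reported with probability $1$. By Lemma~\ref{lem:rematch}(ii), a reported edge is never violated again. So each edge is violated in at most $J+1\le\delta T$ rounds.

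Let $Q^1,\dots,Q^T$ be the allocations of one phase. Their average has the same mass as $P$, and it satisfies \eqref{eq:S1} by part (i) of the lemma. If $e$ is not violated in round $t$, then $H_e(Q^t)\ge(1+\eta)W_e(Q^t)$ by part (iii). If it is violated, part (i) gives
\[
H_e(Q^t)\ \ge\ 0\ \ge\ (1+\eta)\big(W_e(Q^t)-W_e(P)\big).
\]
Averaging over $t$ proves \eqref{eq:S2}. The total number of rounds is $KT=O(K^2\eps^{-1}\log n)$.

\emph{Number of reports.} Number the rounds consecutively across phases, and let $D_t$ be the set of edges violated in round $t$. This set is determined by one option for each individual and one upper set for each resource. It therefore belongs to a family $\mathcal D$ of at most $(n+1)^{2n}$ edge sets that depends only on the market.

Let $\pi_t(e)$ be the probability with which $e$ is reported in round $t$, given the past, and let $\pi_t(D)=\sum_{e\in D}\pi_t(e)$. Because the probabilities double, every $e\in D_t$ satisfies $\pi_t(e)=2^{-J}+\sum_{s<t}\pi_s(e)$. Since $|D_t|\le n^2$,
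\begin{equation}
\label{eq:double}
\pi_t(D_t)\ \le\ n+\sum_{s<t}\pi_s(D_t).
\end{equation}
For a fixed $D\in\mathcal D$, define
\[
\Lambda_t(D)=\mathbf 1[\text{no edge of $D$ is reported before round $t$}]\cdot\exp\Big(\sum_{s<t}\pi_s(D)\Big).
\]
Given the past, no edge of $D$ is reported in round $s$ with probability $\prod_{e\in D}(1-\pi_s(e))\le e^{-\pi_s(D)}$. By induction, $\mathbb E[\Lambda_t(D)]\le1$. No edge of $D_t$ has been reported before round $t$, again by Lemma~\ref{lem:rematch}(ii). Consequently,
\[
\mathbb E\Big[\exp\Big(\sum_{s<t}\pi_s(D_t)\Big)\Big]\ \le\ \sum_{D\in\mathcal D}\mathbb E[\Lambda_t(D)]\ \le\ (n+1)^{2n}.
\]
Jensen's inequality and \eqref{eq:double} give $\mathbb E[\pi_t(D_t)]\le n+2n\ln(n+1)$. This is the expected number of reports in round $t$.
\end{proof}

By Fact~\ref{fact:alloc}, the common denominator of the amounts grows by a factor of at most $T$ per phase. The principal's running time is therefore $\poly(n/\eps)$.

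\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $V$, and run \textsc{Solve-and-Trim} with parameter $\eps/2$ on the complete market, using Proposition~\ref{prop:parallel} or Proposition~\ref{prop:elicit}. The matching $M^*_V$ is perfect. By Proposition~\ref{prop:trim}, each $x$ obtains mass at least $1-\eps/2$, all of it on resources $y\succeq_x M^*_V(x)$.

Round the amounts down to multiples of $2^{-d}$, where $d=\lceil\log_2(2n/\eps)\rceil$. Each individual loses at most $\eps/2$. Lemma~\ref{lem:round} now gives a random matching in which $x$ receives such a resource with probability at least $1-\eps$. Complete it by pairing the unmatched individuals and resources in order of their indices. The $2^d=O(n/\eps)$ outcomes of the coins can be processed in parallel.

Finally, $M(x)\succeq_x M^*_V(x)$ and $r_x(M^*_V(x))\le k$ together imply $r_x(M(x))\le k$. Taking the expectation over $V$ yields $\Pr[r_x(M(x))\le k]\ge(1-\eps)\ell_{x,k}$.
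\end{proof}

\subsection{Approximating the Outcome from Both Sides}
\label{sec:sandwich}

Theorem~\ref{thm:main} allows an individual to do much better than under Gale--Shapley. We now ensure that she gains no more than she would from a slight increase in all capacities.

\begin{theorem}
\label{thm:sandwich}
In any market, one can compute an allocation $P$ of mass at least $1-\eps/4$ with the following property. Let $N$ be any stable allocation in which individuals have size $1$ and all capacities are at least $1+\eps$. Then
\[
P_{xy}>0\quad\Longrightarrow\quad \last_N(x)\ \succeq_x\ y\ \succeq_x\ M^*(x).
\]
This takes deterministic parallel time $\poly(\log n,1/\eps)$ and work $\poly(n/\eps)$. Alternatively, it takes an elicitation protocol with $\tilde O(1/\eps^2)$ rounds and $\tilde O(n/\eps^2)$ expected reports.
\end{theorem}
\begin{proof}
We maintain for each $x$ an option $a_x\succeq_x M^*(x)$, initially her best one. Say that $x$ has \emph{applied} to each of her neighbors $y\succeq_x a_x$. Define
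\[
E(a)=\{(x,y)\in E:\ y\preceq_x a_x,\text{ and no }z\succ_y x\text{ has applied to }y\}.
\]
An iteration runs \textsc{Solve-and-Trim} with parameter $\eps/4$ on the market $(\X,\Y,E(a))$. It obtains an allocation $P$ and replaces $a_x$ by $a'_x=\last_P(x)$. All the mass of $x$ in $P$ lies on options $y\preceq_x a_x$, so $a'_x\preceq_x a_x$.

\emph{The invariant.} Let $(x,y)\in M^*$. Then $y\preceq_x a_x$. If some $z\succ_y x$ had applied to $y$, we would have $y\succeq_z a_z\succeq_z M^*(z)$ and $y\ne M^*(z)$, so $(z,y)$ would block $M^*$. Hence $M^*\subseteq E(a)$, and $M^*$ is stable in the smaller market. Proposition~\ref{prop:trim} gives $a'_x\succeq_x M^*(x)$.

\emph{Progress.} Fix $N$, and let $U=\{x:a_x\succ_x\last_N(x)\}$. Define $U'\subseteq U$ in the same way from $a'$. A member $x$ of $U'$ has all her mass in $P$ on resources better than $\last_N(x)$. Let $R$ be the set of resources that members of $U'$ use in $P$. The capacity constraints give
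\[
(1-\eps/4)\,|U'|\le|R|.
\]

Take $y\in R$ and $x\in U'$ with $P_{xy}>0$. Since $y\succ_x\last_N(x)$, the resource $y$ is filled in $N$ by individuals $z\succeq_y x$. We claim that all of them lie in $U$. This is clear for $z=x$. If $z\succ_y x$, then $z$ has not applied to $y$, because $(x,y)\in E(a)$. So $a_z\succ_z y\succeq_z\last_N(z)$, and $z\in U$. Thus $N$ fills all of $R$ with members of $U$, and
\[
(1+\eps)\,|R|\le|U|.
\]

As $(1+\eps)(1-\eps/4)\ge1+\eps/2$, the two inequalities give $|U'|\le|U|/(1+\eps/2)$. After $O(\eps^{-1}\log n)$ iterations, $U$ is empty for every $N$. One more iteration returns an allocation in which $x$ uses only options $y$ with $\last_N(x)\succeq_x a_x\succeq_x y\succeq_x M^*(x)$.

\emph{Cost.} The parallel bound follows from Proposition~\ref{prop:parallel}. For the protocol we use Proposition~\ref{prop:elicit}, but each individual must first learn her edges in $E(a)$. It suffices to find the best applicant of each resource $y$, which takes $J+1$ extra rounds. In round $j=0,\dots,J$, each applicant who is better than all applicants reported so far for $y$ reports $y$ independently with probability $2^{j-J}$. After round $J$, the best applicant is known.

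Round $0$ produces at most one report for $y$ in expectation. For $j\ge1$, order the candidates of round $j-1$ by decreasing merit. Those who remain candidates in round $j$ are the ones who precede the first reporter, and their expected number is at most $2^{J-j+1}$. So round $j$ produces at most two reports for $y$ in expectation. The extra cost is $O(n\log n)$ expected reports per iteration.
\end{proof}

In the setting of Theorem~\ref{thm:main}, rounding as before gives a $(1-\eps)$-fair matching in which each individual lands in this interval with probability at least $1-\eps$.

\subsection{Limits}
\label{sec:limits}

The first bound is evidence that our parallel algorithm cannot be extended to $\phi=1$, and that its running time cannot be made polylogarithmic in $1/\eps$.

\begin{proposition}
\label{prop:cc}
Fix $\alpha>0$. Suppose that a randomized algorithm with polylogarithmic parallel time and polynomial work returns a $(1-n^{-\alpha})$-fair matching whenever the merits are certain. Then every problem in $\CC$ has a bounded-error algorithm with polylogarithmic parallel time and polynomial work.
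\end{proposition}
\begin{proof}
Consider a bipartite graph on $u_1,\dots,u_s$ and $w_1,\dots,w_s$. In its greedy matching, $u_1,\dots,u_s$ in turn take their free neighbor of least index, if they have one. Deciding whether a given edge belongs to this matching is $\CC$-complete \citep{MS92,CFL14}.

Make each $u_i$ an individual. She ranks her neighbors by index, then a private resource $d_i$, then everything else. Pad both sides to a size $n\ge2s$ that is polynomial in $s$ and satisfies $sn^{-\alpha}\le1/4$. All resources use the same merit order, beginning with $u_1,\dots,u_s$. Then $M^*$ is the outcome of letting the individuals choose in this order, so it determines the greedy matching.

By a union bound, with probability at least $3/4$ the output satisfies $M(u_i)\succeq_{u_i}M^*(u_i)$ for all $i\le s$. Every resource that $u_i$ prefers to $M^*(u_i)$ equals $M^*(u_j)$ for some $j<i$. On this event, induction on $i$ gives $M(u_i)=M^*(u_i)$ for all $i\le s$.
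\end{proof}

When the merits are public, Theorem~\ref{thm:main}(b) uses $\tilde O(n/\eps)$ bits of communication in total. The second bound shows that this depends on their being public.

\begin{proposition}
\label{prop:private}
Fix $\phi>0$, and let the merits be certain. Suppose that Alice knows only the rankings and Bob knows only the merits. Any randomized protocol by which they agree on a $\phi$-fair matching exchanges $\Omega(\phi^2n^2)$ bits in expectation on some input, for all sufficiently large $n$.
\end{proposition}
\begin{proof}
Let $s\le n/2$, and let Alice and Bob hold sets $A,B\subseteq[n-s]\times[s]$ with $|A\cap B|\le1$. Deciding with error at most $1/3$ whether the sets intersect takes at least $cns$ bits, for an absolute constant $c\in(0,1)$ \citep{Razborov92}.

The individuals are $x_1,\dots,x_{n-s}$ and $s$ dummies. The resources are $d_1,\dots,d_{n-s}$ and \emph{prizes} $y_1,\dots,y_s$. Individual $x_i$ ranks first the prizes $y_j$ with $(i,j)\in A$, and then $d_i$. Prize $y_j$ ranks first the individuals $x_i$ with $(i,j)\in B$. Resource $d_i$ ranks $x_i$ first. All remaining comparisons are made by index.

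In $M^*$, each $x_i$ receives $d_i$ or better. So she can receive $y_j$ only if $(i,j)\in A$. Suppose that $A\cap B=\{(i,j)\}$. If $x_i$ received something worse than $y_j$, stability would force $y_j$ to hold another individual $x_{i'}$ with $(i',j)\in B$. Then $(i',j)$ would be a second element of $A\cap B$. Hence $M^*(x_i)\succeq_{x_i}y_j$, and a $\phi$-fair matching gives $x_i$ a prize with probability at least $\phi$.

Let $C$ bound the expected cost of the protocol. Run it independently $h=\lceil2/\phi\rceil$ times, and answer ``disjoint'' if the runs exceed $10hC$ bits. Otherwise, Alice sends her row of $A$ for every $x_i$ who won a prize in some run. This takes at most $hs^2$ bits. Bob announces whether these rows meet $B$. The error probability is at most $e^{-2}+1/10<1/3$, so $10hC+hs^2+1\ge cns$. Choosing $s=\lfloor cn/(2h)\rfloor$ gives $C=\Omega(n^2/h^2)$.
\end{proof}

\section{Extensions}
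\label{sec:extensions}

\paragraph{School choice.}
When resources have several seats, the failure probability can be traded for extra capacity. Let school $y$ have $b_y\ge1$ seats and a strict merit order, and let $b^+_y=\lceil(1+\eps)b_y\rceil$. Students have strict lists, which may be incomplete. Let $n$ bound both the number of students and $\sum_y b_y$. Write $M^*_b$ and $M^*_{b^+}$ for the student-optimal stable matchings under the two capacity vectors.

\begin{corollary}
\label{cor:schools}
Within either set of bounds of Theorem~\ref{thm:sandwich}, one can compute an assignment $M$ that respects the capacities $b^+$ and satisfies
\[
M^*_{b^+}(x)\ \succeq_x\ M(x)\ \succeq_x\ M^*_b(x)\qquad\text{for every student }x .
\]
In particular, $M(x)=M^*_b(x)$ for every student with $M^*_{b^+}(x)=M^*_b(x)$.
\end{corollary}
\begin{proof}
Replace each school $y$ by $b_y$ seats with the same merit order. Students rank the seats of a school consecutively, by index. Seating the students of $M^*_b$ in order of merit gives a stable matching of this market.

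Next, give each seat of $y$ capacity $b^+_y/b_y\ge1+\eps$. Take the students that $M^*_{b^+}$ assigns to $y$ in order of merit, and fill the seats with them in order of index, splitting a student between seats where necessary. Call the result $N$. To see that $N$ is a stable allocation, suppose that $x$ prefers a seat of $y$ to $\last_N(x)$. If $M^*_{b^+}(x)=y$, that seat is filled by $x$ and better students, by construction. Otherwise $y\succ_x M^*_{b^+}(x)$, and all of $y$ is filled by better students.

Apply Theorem~\ref{thm:sandwich} to the market of seats, merge the seats of each school, and divide by the mass. The result is a matrix with unit row sums, including a column for $\bot$. The row of $x$ is supported between $M^*_{b^+}(x)$ and $M^*_b(x)$. The load of $y$ is at most $b_y/(1-\eps/4)\le(1+\eps/2)b_y$.

Let $d=\lceil\log_2(2n(n+1)/\eps)\rceil$. Round the entries down to multiples of $2^{-d}$, and add the loss of each row back to one entry in its original support. Each load grows by at most $n(n+1)2^{-d}\le\eps/2$, so it is at most $b^+_y$. Now apply Lemma~\ref{lem:round} with the coins fixed arbitrarily. Each student receives one option from her support, and the integer capacities $b^+$ are respected.
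\end{proof}

\section{Future Work}
\label{sec:future}

Our protocol bounds the number of reports on average over the individuals. We do not know whether a polylogarithmic bound can hold for each of them, nor whether the total of $\tilde O(n/\eps)$ is optimal in its dependence on $\eps$. At $\eps\approx1/n$, the second question approaches that of eliciting the exact Gale--Shapley outcome with known merits, which this paper does not settle.

Two further questions concern the principal. Gale--Shapley is strategyproof for the individuals, and it would be valuable to keep this property while asking as few questions as we do. It would also be natural to combine sparse elicitation with the utility maximization of \citet{DKSK23}. Theorem~\ref{thm:sandwich} may help there, since it bounds entitlements from both sides.

\end{document}
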